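# Rational Verification for Probabilistic Systems via Ordinary Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks which temporal properties a multi-agent system has when its agents play an equilibrium. Gutierrez, Hammond, Lin, Najib and Wooldridge (2021) state that it is 2EXPTIME-complete, for Nash equilibria and for the core, in finite concurrent stochastic games where LTL goals and properties are to hold almost surely. We prove this theorem in their model, in which strategies observe only states, randomise independently, and may use infinite memory. One reduction to ordinary turn-based parity games handles both solution concepts, and no algorithm for stochastic games is needed. We also show that the characterisation of Nash equilibria in the original proof is false, and that the answer can depend on exact transition probabilities, which the original algorithm ignores.

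## 1 Introduction

In *rational verification*, a specification is checked against those behaviours of a system that arise when its agents are in equilibrium. Gutierrez et al. (2021) brought this question to *concurrent stochastic games* (CSGs) in which each player wants an LTL goal to hold with probability 1. Their main result, Theorems 2 and 3 of their paper, concerns four problems: does a given LTL formula hold almost surely in some Nash equilibrium (E-Nash), in all Nash equilibria (A-Nash), in some profile of the core (E-Core), or in all such profiles (A-Core)? It states that all four are 2EXPTIME-complete.

The original proof treats the two solution concepts separately. Both parts call algorithms for concurrent stochastic parity games (de Alfaro and Henzinger 2000) and for qualitative parity logic (Berthon, Guha, and Raskin 2020). We reduce all four problems to a single problem, which we solve with parity games that have neither chance nor concurrency. Probabilities enter the algorithm only through a test on one round of play. The model is unchanged: games are finite and explicitly given, and strategies observe only states, randomise independently, and may use infinite memory.

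This is the sense in which our proof is simpler. It is not shorter than the printed argument, but that argument, as it stands in the July 2021 version, does not establish the theorem. Its characterisation of Nash equilibria fails with one player (Example 1). Its algorithm looks only at which transition probabilities are positive, and no such algorithm can be correct (Example 2). For the core, it merges a coalition into one player. This grants the coalition shared randomness, which can change what it achieves almost surely (Brice et al. 2026b, Example 1.1). We know of no earlier complete proof, and we use no lemma of the original paper.

**Structure of the paper.** Section 2 fixes the model and lists the results we cite. Section 3 gives the reduction and applies it to Nash equilibria. Section 4 applies it to the core. Section 5 discusses related work and the origins of the ideas used.

## 2 Preliminaries

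**Concurrent stochastic games.** An *arena* has a finite set $N$ of players, a finite set $\mathrm{St}$ of states labelled by atomic propositions, and an initial state. Each player has a finite non-empty set of actions at each state. An explicit table assigns a rational distribution on $\mathrm{St}$ to each state and action profile. A CSG $\mathcal G$ is an arena together with an LTL goal $\gamma_i$ for each player $i$.

A *strategy* maps each *history*, a finite non-empty sequence of states, to a distribution on the available actions. For a profile $\sigma$, we write $\sigma\models\mathsf{AS}(\varphi)$ if $\varphi$ has probability 1 under $\sigma$. Player $i$ is a *winner* if $\sigma\models\mathsf{AS}(\gamma_i)$, and a *loser* otherwise. The continuation of $\sigma$ after a history $h$ is a profile $\sigma^h$ starting at $\mathrm{last}(h)$.

**Deviations.** A *deviation* by $D\subseteq N$ replaces the strategies of the players in $D$ by pure strategies. If $D=\varnothing$, it changes nothing. Randomised strategies are mixtures of pure ones. So an event that has probability 1, or positive probability, after every deviation keeps that property under randomised replacements.

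**Real probabilities.** The original model requires strategies to use rational probabilities, but we may allow real ones. At each history of length $n$, round every distribution to a rational one, changing each entry by a factor between $\exp(-2^{-n})$ and $\exp(2^{-n})$. After any deviation, the probabilities of all histories change by a uniformly bounded factor, so null sets are preserved.

**Known results.** A parity condition holds when the largest priority that recurs infinitely often is even. DPW stands for deterministic parity word automaton. Besides textbook facts about martingales, we use the following.

- **(F1)** An LTL formula can be translated, in doubly exponential time, into a DPW with exponentially many priorities (Vardi and Wolper 1994; Piterman 2006).
- **(F2)** A Streett condition, that is, a conjunction of $k$ conditions "if $A_i$ recurs then $B_i$ recurs", can be translated into a DPW with $2^{O(k\log k)}$ states and $O(k)$ priorities (index appearance records; see Křetínský et al. 2017).
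- **(F3)** Turn-based parity games are positionally determined. With $n$ vertices and $d$ priorities they can be solved in time $n^{O(d)}$ (Zielonka 1998).
- **(F4)** A first-order sentence over $(\mathbb R,+,\cdot,<)$ of length $\ell$ with $k$ quantifiers can be decided in time $\ell^{2^{O(k)}}$ (Collins 1975).
- **(F5)** Consider a Markov decision process (MDP) with countably many states, finitely many actions per state, and a fixed initial state. For every Borel set $B$ of runs and every $\epsilon>0$, there is an open set $O\supseteq B$ with $\sup_\tau\Pr_\tau(O)\le\sup_\tau\Pr_\tau(B)+\epsilon$, where $\tau$ ranges over pure strategies (Maitra, Purves, and Sudderth 1992). Here *open* means that each run in $O$ has a prefix all of whose extensions are in $O$.
- **(F6)** Deciding the winner of a two-player turn-based LTL game on a finite graph is 2EXPTIME-hard (see Alur, La Torre, and Madhusudan 2003).

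## 3 Non-Cooperative Rational Verification

A profile is a *Nash equilibrium* if no loser can become a winner by changing only its own strategy.

> **E-Nash** (respectively, **A-Nash**)
> *Given:* CSG $\mathcal G$, LTL formula $\varphi$.
> *Question:* Does some (respectively, every) Nash equilibrium satisfy $\mathsf{AS}(\varphi)$?

Two examples show what a decision procedure has to account for.

**Example 1.** There is one player, with goal $\mathbf F\,\mathit{win}$. A fair coin leads from the initial state either to a losing sink or to a state $s$, where the player chooses between the losing sink and a winning sink. No strategy wins almost surely, so every strategy is an equilibrium, and E-Nash holds for $\varphi=\mathbf G\neg\mathit{win}$. Proposition 2 of Gutierrez et al. (2021) says that an equilibrium keeps each loser within the states where it can be punished. The state $s$ is not such a state, so that proposition would leave no equilibrium at all.

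**Example 2.** The states are *heads* (initial), *tails*, *green*, *red*, and a sink *bad*. Outside the sink, player 1 may wait, try or punish, and player 2 plays $a$ or $b$.

- Waiting tosses a coin, which shows *heads* with probability $1/2$ under $a$ and $p$ under $b$.
- Trying leads to *green* under $a$ and to *bad* under $b$.
- Punishing leads to *red*.

Let $\gamma_1=\top$, $\gamma_2=\mathbf{FG}\neg(\mathit{green}\vee\mathit{red})$ and $\varphi=\mathbf{GF}\,\mathit{green}\wedge\mathbf{FG}\neg\mathit{red}$.

If $p=1/2$, E-Nash fails. Under a profile satisfying $\mathsf{AS}(\varphi)$, player 2 loses and player 1 almost surely tries. Player 2 has no influence before the first try, so always playing $b$ wins almost surely.

If $p=3/4$, E-Nash holds. Player 2 plays $a$, and player 1 plays in phases $n=1,2,\dots$, each ending when she tries or punishes. In phase $n$, let $\delta=2^{-n-1}$ and $\alpha=\delta^2$. She keeps a number $r$, initially $\delta$, which is divided by $1+\alpha$ on *heads* and by $1-\alpha$ on *tails*. If $r<2\alpha$ she punishes. Otherwise she tries with probability $\alpha^2$ and waits with the remaining probability.

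Under $a$, the process $1/r$, frozen at the end of the phase, is a martingale. So she punishes with probability at most $2\delta$, and $\mathsf{AS}(\varphi)$ follows by Borel–Cantelli. To check deviations, set $r=0$ on *green* and $r=1$ on *bad*. When $r\ge2\alpha$, the expected next value is $r$ under $a$ and $r(1-\alpha/2)+\alpha^2\le r$ under $b$. Whatever player 2 does, *bad* therefore has probability at most $\sum_n2^{-n-1}=1/2$. Since each phase ends almost surely, he remains a loser.

We now isolate the problem to which everything will be reduced.

### 3.1 Enforcement

Let $E$ be a finite index set containing $0$. A *requirement* $e\in E$ is a pair $(D_e,\psi_e)$ of a set of players and an LTL formula. A profile *meets* requirement $0$ if $\psi_0$ has probability 1 after every deviation by $D_0$. It meets requirement $j\ne0$ if $\psi_j$ has positive probability after every deviation by $D_j$.

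> **Enforcement**
> *Given:* Arena, requirements $(D_e,\psi_e)_{e\in E}$.
> *Question:* Does some profile meet all the requirements?

Take the product of the arena with a DPW for each $\psi_e$, and call its state set $S$. Each $\psi_e$ becomes a parity objective $\Omega_e$, which is independent of finite prefixes. Each $s\in S$ has $|\mathrm{St}|$ *successors*, one for each next state of the arena. Histories may include steps of probability zero.

For $K\subseteq E$, let $\mathrm{Win}(K)$ be the set of states from which one profile meets all requirements in $K$. Thus $\mathrm{Win}(\varnothing)=S$. We compute these sets by induction on $K$. Fix $K\neq\varnothing$ and a set $Z\subseteq\mathrm{Win}(K)$ of states found so far, and put
$$L=K\setminus\{0\},\qquad U=\bigcap_{j\in L}\mathrm{Win}(K\setminus\{j\}),$$
with $U=S$ if $L=\varnothing$. We build a parity game that either enlarges $Z$ or shows that $Z=\mathrm{Win}(K)$.

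**Moves.** Let $x$ give each player a distribution on its actions at $s$. Let $Q_e(s,x)$ be the finite set of distributions on successors obtained when the players in $D_e$ choose pure actions and the others follow $x$. If $0\notin K$, we instead take $Q_0(s,x)=\varnothing$ and let $\Omega_0$ contain every play.

A *move* at $s$ consists of such an $x$ and of real numbers $u_j(t)\ge0$ and $z(t)>-1$, for $j\in L$ and successors $t$, such that
$$\sum_tq(t)u_j(t)\ge1\ \text{ for } q\in Q_j(s,x),\qquad \sum_tq(t)z(t)\le0\ \text{ for } q\in Q_0(s,x).$$
Informally, $u_j(t)$ rescales the chance of meeting requirement $j$. The function $z$ is a bet with no expected profit, whatever $D_0$ does.

The move *passes on* to $t$ a set $K_t\subseteq K$. This set contains $j\in L$ if $u_j(t)>0$, and it contains $0$ if $q(t)>0$ for some $q\in Q_0(s,x)$. Call $t$ *settled* if either $K_t\ne K$ and $t\in\mathrm{Win}(K_t)$, or $K_t=K$ and $t\in Z$.

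**The graph.** The objective $\Omega_0$ may fail on a null set of plays, which we will mark by raising a flag infinitely often. Let $\Theta$ be the following condition on sequences over $S\times\{0,1\}$:

> Every $\Omega_j$ with $j\in L$ holds, and either $\Omega_0$ holds or the flag $1$ recurs.

This is a Streett condition. Take a DPW for it by (F2), with transition function $\Delta$, all states reachable, and priorities in $\{2,\dots,d\}$ with $d$ even. As $\Theta$ is independent of prefixes, the DPW recognises it from each of its states.

A *node over* $s$ is a triple $(s,\mu,b)$, where $\mu$ is a DPW state and $b\in\{0,1\}$. It has the priority of $\mu$. For each successor $t$, it has an edge, also called $t$, to $(t,\Delta(\mu,(s,b)),0)$. If $b=0$, it also has a *flag edge* $\star$ to $(s,\mu,1)$. Call an infinite path *even* or *odd* according to its largest recurring priority. A path is even exactly when the word it feeds to the DPW satisfies $\Theta$.

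Let $f(z)=z/(1+z)$. For $z>-1$ and $0\le\rho\le1$,
$$f(z)<1,\qquad f(z)\le\ln(1+z),\qquad \rho f(z)\le f(\rho z).\tag{1}$$

**Definition 1.** Let $\beta$ assign real numbers to the edges leaving a node over $s$. Put $\lambda=\max(0,-\beta(\star))$, or $\lambda=0$ if there is no flag edge. Then $\beta$ is *feasible* if there is a move at $s$ for which every unsettled successor $t$ lies in $U$ and satisfies
$$1-\prod_{j\in L}u_j(t)+\lambda f(z(t))\ \ge\ \beta(t).\tag{2}$$

Lowering $\beta$ preserves feasibility: if $\lambda$ rises to $\lambda'$, multiply $z$ by $\lambda/\lambda'$ and use (1).

**The parity game.** A statement *holds for* $a_m\gg\dots\gg a_1$ if it holds for all sufficiently small $a_m>0$, for all $a_{m-1}>0$ sufficiently small given $a_m$, and so on. This quantifier commutes with finite conjunctions and ignores unused variables. It also commutes with negation if the statement is monotone, in either direction, in each variable. Indeed, a monotone statement has constant truth value near $0$, and quantifying one variable preserves monotonicity in the others.

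Order the *colours* $0,\dots,d+2$ by
$$d+1\prec d-1\prec\dots\prec3\prec1\prec0\prec2\prec\dots\prec d\prec d+2 .$$
Every colour $i\ne d+1$ has an *amount*: $0$ if $i=0$, $+a_{i-1}$ if $i>0$ is even, and $-a_{i+1}$ if $i$ is odd. A colouring of the edges leaving a node is *legal* if it avoids $d+1$ and its amounts are feasible for $a_{d+1}\gg\dots\gg a_1$. Each variable occurs with only one sign. Hence the amounts of an illegal colouring that avoids $d+1$ are infeasible for $a_{d+1}\gg\dots\gg a_1$.

**Definition 2.** In the game $\mathcal P(K,Z)$, Eve chooses a legal colouring at the current node, and Adam then follows an edge whose colour is not $d+2$. A player who cannot move loses. Eve wins an infinite play if the largest number that recurs, as a priority or as the colour of a chosen edge, is even.

To use a winning strategy, we refine its colours into levels. A *labelling* of a set of nodes gives each edge out of those nodes either the label $0$ or a label $\pm\varepsilon_k$. The index $k\in\{1,\dots,m\}$ is the *level* of the edge, and each level has a fixed sign. The *dominant level* of an infinite path is the largest level that recurs, if there is one.

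**Lemma 1.**

*(a) Eve's winning region has a labelling that is feasible at each of its nodes for $\varepsilon_m\gg\dots\gg\varepsilon_1$, and in which every odd path inside the region has a positive dominant level. Moreover, level $m$ is positive, and every edge that exits the region has level $m$.*

*(b) Adam's winning region has a labelling that is infeasible at each of its nodes for $\varepsilon_m\gg\dots\gg\varepsilon_1$, and in which every even path inside the region has a negative dominant level.*

*Proof.* Fix a positional winning strategy for the player concerned. For Eve, let $\kappa$ be the colouring she chooses, and give the edges its amounts.

For Adam, let $\kappa(e)$ be the $\prec$-largest colour of the edge $e$ in any legal colouring that he answers with $e$, or $d+1$ if there is none. Let $\kappa^+(e)$ be the next colour in the order $\prec$. At each node $\kappa^+$ is illegal, since he would have no answer to it. Give the edges the amounts of $\kappa^+$.

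From here the two cases are the same, and "colour" refers to $\kappa$. Call a number *friendly* if it has the player's parity (even for Eve, odd for Adam), and *hostile* otherwise. Two facts hold.

1. An edge of hostile colour $i$ has an amount of size $a_{i+1}$, and an edge of friendly colour $i+1$ has an amount of size $a_i$, where $a_0=a_{-1}=0$. Non-zero amounts are positive exactly for even colours.
2. On every infinite path inside the region, the largest recurring priority or colour is friendly. Either it is $d+2$ for Eve or $d+1$ for Adam, or a tail of the path follows the winning strategy.

For hostile $i$, let $r_i(v)$ be the largest number of edges of colour $i$ on a path from $v$, inside the region, with all colours and priorities at most $i$. Put $r_i(v)=0$ if there is no such path. By fact 2, such a path cannot repeat an edge of colour $i$, so $r_i(v)$ is finite.

At $v$, replace $a_{i+1}$ and $a_i$ by variables of levels $(i,-r_i(v),1)$ and $(i,-r_i(v),0)$, and order levels lexicographically. The order of the variables at each node is unchanged, so feasibility or infeasibility is preserved. For Eve, edges that exit the region have colour $d+2$, and so have the top level $(d+1,0,0)$.

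Consider a path inside the region whose largest recurring priority is hostile. Let $i+1$ be the friendly number given by fact 2. Then $i\ge2$, colour $i+1$ recurs, and eventually all priorities are at most $i$ and all colours at most $i+1$. From then on, $r_i$ can increase only on edges of colour $i+1$, and it decreases on edges of colour $i$.

Let $r$ be the least recurring value of $r_i$. Eventually no edge of colour $i$ is taken at value $r$, and each visit to value $r$ lasts until an edge of colour $i+1$ is taken. So the dominant level is $(i,-r,0)$, which has the required sign. ∎

**Choosing the values.** We will walk through one of the two regions while maintaining numerical values for the $\varepsilon_k$. Call a label *hostile* if it is negative in case (a), or positive in case (b). Labels of the opposite sign are *friendly*.

Time starts at 1 and advances with each edge. At time 1 we choose $\varepsilon_m,\dots,\varepsilon_1$ in this order. After each hostile edge, of level $k$ say, we choose new and smaller values for $\varepsilon_k,\dots,\varepsilon_1$. Choices follow a fixed rule and are always small enough for Lemma 1.

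Given a *budget* $\eta>0$, we also require every value chosen at time $n$ to be at most $\eta2^{-n}/(m(n+2))$. In case (a), $\varepsilon_m$ never changes; we fix it before $\eta$ and exempt it from this requirement. Then:

- **(V1)** The sum of $(n+2)\varepsilon$ over all non-exempt values $\varepsilon$, where $n$ is the time of choice, is at most $\eta$. Each value is used by at most one hostile step of the walk.
- **(V2)** If the dominant level is friendly, its value is eventually constant. So the sizes of the friendly labels on the walk have infinite sum.

**Proposition 1.** *If Eve wins $\mathcal P(K,Z)$ from a node over $s$, then $s\in\mathrm{Win}(K)$.*

*Proof.* Use Lemma 1(a) with budget $\eta=\varepsilon_m/2$, and let $\theta=\exp(-\eta/(|L|+1))<1$. The profile maintains a walk from the given node and numbers $y_j$ for $j\in L$, initially 1. Each value chosen at time $n$ for a negative level has an *account*, with initial balance $2^{-n}$. A round proceeds as follows.

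1. If there is a flag edge with a negative label whose account has balance at least 1, take that edge.
2. Choose a move witnessing feasibility at the current node. Play $x$ and observe the successor $t$. Multiply each $y_j$ by $u_j(t)$. If $\lambda>0$, multiply the balance of the flag edge's account by $1+z(t)$.
3. If $t$ is settled, *switch* permanently to a profile meeting $K_t$ from $t$. Otherwise, if some $y_k\le\theta$, switch to a profile meeting $K\setminus\{k\}$, which exists because $t\in U$. Otherwise take the edge $t$.

All of this is a function of the history, so each player can carry it out alone.

An account is used only while its balance is below 1. Consider an account opened at time $n$. By (1), the terms $f(z(t))$ over all its uses but the latest sum to at most $\ln2^n$, and the latest term is below 1. So they always sum to at most $n+1$.

For unsettled $t$, inequality (2) gives $\prod_ju_j(t)\le\exp(\lambda f(z(t))-\beta(t))$. Multiply these inequalities and apply (V1). After each step to an unsettled successor we obtain
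$$\prod_{j\in L}y_j\le\exp(\eta-G),\tag{3}$$
where $G$ is the sum of the positive labels so far, including that of the current step.

If no switch occurs at this step, the product is at least $\theta^{|L|}>e^{-\eta}$. Hence $G<2\eta=\varepsilon_m$, and each $y_j\le e^{2\eta}$. In particular, the walk never takes an edge of level $m$, so it stays in Eve's region. On a play with no switch, $G$ is bounded. By (V2) and Lemma 1(a), the walk is then even, so $\Theta$ holds.

*Requirement $j\in L$.* Fix a deviation by $D_j$. If a switch that retains $j$ has positive probability, then so does $\Omega_j$. Otherwise $y_j\le\theta$ at almost every switch. Then $y_j$, stopped at the switch, is a bounded submartingale starting at 1. Since $\theta<1$, with positive probability no switch occurs, and then $\Theta$ gives $\Omega_j$.

*Requirement $0$, if $0\in K$.* Fix a deviation by $D_0$. Every switch of positive probability retains $0$. Each balance is a positive supermartingale, so an account opened at time $n$ reaches 1 with probability at most $2^{-n}$. At most $m$ accounts are opened at each time, and each raises at most one flag. By Borel–Cantelli, there are almost surely finitely many flags. So $\Theta$ gives $\Omega_0$ on almost all plays with no switch. ∎

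For the converse, we extract moves from a given profile $\sigma$. Write $Q_e(h)=Q_e(\mathrm{last}(h),\sigma(h))$. For $j\in L$, let $H_j$ be the set of histories $h$ such that $\sigma^h$ meets requirement $j$. We use the convention $0\cdot\infty=0$.

**Lemma 2.** *Let $j\in L$ and $\varnothing\ne C\subseteq H_j$. There is a function $y$ on histories that is $0$ outside $H_j$, is $\infty$ on $H_j\setminus C$, takes values in $[0,1]$ on $C$, and is positive somewhere on $C$, such that:*

*(i) $y(h)\le\sum_tq(t)y(ht)$ for all $h\in C$ and $q\in Q_j(h)$;*

*(ii) a play belongs to $\Omega_j$ if all its sufficiently long prefixes lie in $C$ and have $y>0$.*

*Proof.* Form an MDP whose states are the histories in $C$ and two sinks, *caught* and *free*. The actions at $h$ are the distributions $q\in Q_j(h)$. If $q(t)>0$ for some $t$ with $ht\in H_j\setminus C$, then $q$ leads to *caught*. Otherwise it leads to $ht$ with probability $q(t)$, where histories outside $H_j$ are replaced by *free*. A run *escapes* if it reaches *free*, or if it stays in $C$ along a play outside $\Omega_j$.

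Suppose that the supremum of the escape probability is 1 at every $h\in C$. Follow a pure strategy that escapes with probability at least $3/4$, and start afresh whenever its conditional escape probability falls below $1/2$. An action leading to *caught* is never played, because that probability would already be 0 when the action is due. Each attempt is abandoned with probability at most $1/2$, so almost surely there is a last attempt. By Lévy's zero–one law, almost all runs on which an attempt is never abandoned escape.

From each history outside $H_j$, continue with a deviation that gives $\Omega_j$ probability 0. Altogether, this gives $\Omega_j$ probability 0 from a history in $C$, contradicting $C\subseteq H_j$.

So the supremum is below 1 at some $h_0\in C$. By (F5), the escaping runs from $h_0$ lie in an open set $O$ whose supremum probability is also below 1. If $h$ extends $h_0$ through histories in $C$, let $1-y(h)$ be the supremum probability of $O$ once the run has followed $h$. Put $y=0$ on the rest of $C$. Then $y(h_0)>0$.

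Property (i) is trivial if $y(h)=0$ or $q$ leads to *caught*. Otherwise it is the Bellman inequality for $O$, since all runs through *free* lie in $O$. A play as in (ii) stays in $C$ from $h_0$ onwards. If it were outside $\Omega_j$, it would lie in $O$, and openness would give $y=0$ on all its long prefixes. ∎

**Proposition 2.** *If Adam wins $\mathcal P(K,Z)$ from every node over $S\setminus Z$, then $Z=\mathrm{Win}(K)$.*

*Proof.* Suppose that $\sigma$ meets $K$ from some $s\notin Z$.

*A function for requirement $0$.* If $0\in K$, let $H_0$ consist of the histories that have positive probability after some deviation by $D_0$. For these histories, $\sigma^h$ meets requirement $0$. By (F5), the complement of $\Omega_0$ lies in open sets $O_n$ of probability at most $2^{-n}$ after every such deviation. Let
$$c(h)=1+\sum_{n\ge1}\sup_\tau\Pr\nolimits_\tau(O_n\mid h),$$
where $\tau$ ranges over deviations by $D_0$ from $h$ onwards. If some deviation gives $h$ probability $p>0$, the $n$th term is at most $2^{-n}/p$. So $c$ is finite on $H_0$. Also, $\sum_tq(t)c(ht)\le c(h)$ for $q\in Q_0(h)$, and $c\to\infty$ along every play outside $\Omega_0$.

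At $h\in H_0$, put $w(t)=c(ht)/c(h)$ if $ht\in H_0$, and $w(t)=1$ otherwise. If $0\notin K$, put $w(t)=1$ always.

*Functions for the other requirements.* Number $L$ as $1,\dots,\ell$, and let
$$C_0=\Big\{h\in\bigcap_{e\in K}H_e:\ \mathrm{last}(h)\notin Z\Big\}.$$
This set contains the history $s$. For $j=1,\dots,\ell$, apply Lemma 2 to $C_{j-1}$ to obtain $y_j$, and put $C_j=\{h\in C_{j-1}:y_j(h)>0\}$. Let $C=C_\ell$ and fix $h_0\in C$. On $C$, the function
$$Y(h)=2\prod_{j\in L}\frac{y_j(h)}{y_j(h_0)}$$
is bounded above by a constant $B$.

At $h\in C$, take $x=\sigma(h)$ and $u_j(t)=y_j(ht)/y_j(h)$, replacing $\infty$ by a sufficiently large number. By Lemma 2(i), these satisfy the constraints on a move.

We have $ht\in H_e$ for all $e\in K_t$, so $t\in\mathrm{Win}(K_t)$. An unsettled $t$ therefore has $K_t=K$ and $t\notin Z$. It follows that $t\in U$ and $ht\in C_0$. As every $y_j(ht)$ is positive, $ht$ lies in $C_1,\dots,C_\ell$ in turn. Thus, for unsettled $t$,
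$$t\in U,\qquad ht\in C,\qquad\prod_ju_j(t)=Y(ht)/Y(h).\tag{4}$$

*The walk.* We extend $h_0$ inside $C$, together with a walk starting at any node over $\mathrm{last}(h_0)$. The walk stays over $S\setminus Z$, hence in Adam's region. Use Lemma 1(b) with budget $\eta=1/(B+1)$. For each negative level $k$, keep a number $g_k$, initially $1/3$. Define
$$\Psi=Y(h)-\sum_k\varepsilon_kf(g_k).$$
We will maintain $\Psi\ge1$, and hence $Y(h)\ge1$. A round proceeds as follows.

1. If there is a flag edge with a non-negative label, take it. If there is one with label $-\varepsilon_k$ and $g_k\ge1$, take it and reset $g_k$ to $1/3$.
2. If the flag is now 1, put $z=0$. Otherwise the flag edge has a label $-\varepsilon_k$ with $g=g_k<1$, and we put
$$z(t)=\frac{g\,(w(t)-1)}{(1+g)^2\,Y(h)}.$$
3. Now $(x,u,z)$ is a move. The labels are infeasible, so by (4) some unsettled $t$ violates (2). Take the edge $t$ and extend $h$ to $ht$. If the flag was 0, replace $g_k$ by $g\,w(t)$.

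When the flag is 0, the last inequality of (1) gives
$$f(g\,w(t))-f(g)=\frac1{1+g}\,f\!\left(\frac{g\,(w(t)-1)}{1+g}\right)\le Y(h)f(z(t)).$$
When the flag is 1, we have $\lambda=0$. In both cases, multiplying the failure of (2) by $Y(h)$ shows that step 3 changes $\Psi$ by more than $-Y(h)\beta(t)$. A reset in step 1 raises $\Psi$ by at least $\varepsilon_k/4$. Choosing smaller values $\varepsilon_k$ cannot lower $\Psi$.

So a positive label lowers $\Psi$ by at most $B$ times its size, a zero label does not lower it, and a negative label raises it by at least a quarter of its size. Initially $\Psi\ge2-\eta$. By (V1), we always have $\Psi\ge2-\eta-B\eta=1$, as required. Since $\Psi\le B$, the sizes of the negative labels have finite sum. By (V2) and Lemma 1(b), the walk is odd, so $\Theta$ fails.

The play stays in $C$, so it satisfies every $\Omega_j$ with $j\in L$ by Lemma 2(ii). Hence it violates $\Omega_0$, which means that $0\in K$, and it has finitely many flags. After the last flag, each round multiplies $c(h)$ and exactly one $g_k$ by the same factor. Thus $c(h)/\prod_kg_k$ is eventually constant. Each $g_k$ is bounded, since it is below 1 before each use. So $c$ is bounded along a play outside $\Omega_0$, a contradiction. ∎

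These two propositions justify the following procedure.

> **Algorithm 1: Enforcement**
> 1. Build $S$ and set $\mathrm{Win}(\varnothing):=S$.
> 2. For each non-empty $K\subseteq E$, in order of size:
>    - set $Z:=\varnothing$;
>    - while Eve wins $\mathcal P(K,Z)$ from a node over some $s\notin Z$, add $s$ to $Z$;
>    - set $\mathrm{Win}(K):=Z$.
> 3. Return "yes" if the initial state is in $\mathrm{Win}(E)$, and "no" otherwise.

**Theorem 1.** *Enforcement is in 2EXPTIME.*

*Proof.* Algorithm 1 is correct by Propositions 1 and 2 and determinacy. By (F1), $S$ has doubly exponential size and $\Theta$ has exponentially many Streett pairs. By (F2), there are doubly exponentially many nodes, and $d$ is exponential. A node has at most $|\mathrm{St}|+1$ outgoing edges, and hence exponentially many colourings.

Legality of a colouring is a first-order sentence over the reals of at most exponential length. It has polynomially many quantifiers: those for $x$, $u$ and $z$, and two for each of the at most $|\mathrm{St}|+1$ variables $a_i$ that occur. By (F4) and (F3), each game can be built and solved in doubly exponential time. At most $2^{|E|}(|S|+1)$ games are solved. ∎

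### 3.2 E-Nash and A-Nash

**Theorem 2.** *For CSGs as in Section 2, E-Nash and A-Nash are 2EXPTIME-complete.*

*Proof.* For $W\subseteq N$, write $\gamma_W=\bigwedge_{i\in W}\gamma_i$. A profile is a Nash equilibrium exactly when, for some $W$, it satisfies $\mathsf{AS}(\gamma_W)$ and meets the positive-probability requirements $(\{j\},\neg\gamma_j)$ for all players $j\notin W$.

For E-Nash, combine these requirements with $(\varnothing,\gamma_W\wedge\varphi)$ as requirement $0$. For the complement of A-Nash, take $(\varnothing,\gamma_W)$ as requirement $0$ and add the positive-probability requirement $(\varnothing,\neg\varphi)$. In both cases, apply Theorem 1 for each $W$.

For hardness, take a turn-based game as in (F6), in which player 1 has objective $\psi$. Add an initial state where player 1 either enters that game or moves to a sink labelled by a fresh proposition *quit*. Let $\gamma_1=\mathbf X(\neg\mathit{quit}\wedge\psi)$ and $\gamma_2=\top$.

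If player 1 wins the original game, she can ensure $\gamma_1$ against every strategy. Every equilibrium then satisfies $\mathsf{AS}(\mathbf X\neg\mathit{quit})$. Otherwise, by (F1) and (F3), player 2 has a strategy ensuring $\neg\psi$, and quitting against it is an equilibrium. So A-Nash holds for $\mathbf X\neg\mathit{quit}$ exactly when player 1 wins, and E-Nash holds for $\mathbf X\,\mathit{quit}$ exactly when she loses. Since 2EXPTIME is closed under complement, both problems are hard. ∎

## 4 Cooperative Rational Verification

Call a non-empty coalition $A\subseteq N$ *able* if its members have strategies that make them all winners against all strategies of the other players. A profile is in the *core* if no able coalition consists entirely of its losers.

> **E-Core** (respectively, **A-Core**)
> *Given:* CSG $\mathcal G$, LTL formula $\varphi$.
> *Question:* Does some (respectively, every) profile in the core satisfy $\mathsf{AS}(\varphi)$?

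**Theorem 3.** *For CSGs as in Section 2, E-Core and A-Core are 2EXPTIME-complete.*

*Proof.* Whether $A$ is able is an instance of Enforcement with $(N\setminus A,\gamma_A)$ as requirement $0$ and no others. So we can list the able coalitions. A profile is in the core exactly when it satisfies $\mathsf{AS}(\gamma_W)$ for some $W$ that intersects all of them.

For each such $W$, apply Theorem 1. For E-Core, use only $(\varnothing,\gamma_W\wedge\varphi)$, as requirement $0$. For the complement of A-Core, use $(\varnothing,\gamma_W)$ as requirement $0$, together with the positive-probability requirement $(\varnothing,\neg\varphi)$.

In the games used for hardness in Theorem 2, only player 1 can be a loser. Their core therefore equals their set of Nash equilibria, and the same reductions apply. ∎

## 5 Discussion and Related Work

**On rational verification.** The statements of Theorems 2 and 3, the product with DPWs, and the enumeration of sets of winners come from Gutierrez et al. (2021). We have not revisited their further results on checking a given finite-memory profile or deviation. The description of the core in Section 4 follows Gutierrez, Kraus, and Wooldridge (2019).

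Our sets $K$ resemble the suspect sets of Bouyer et al. (2015) and the anchored players of Brice, Henzinger, and Thejaswini (2026). The latter paper is the closest work on equilibria, since its pessimistic players have preferences like those considered here. It proves NP-completeness for stopping games with terminal rewards and observed actions. Graf, Lin, and Majumdar (2026) solve turn-based stochastic games with conjunctions of almost-sure and non-zero reachability and safety objectives.

**Verification of probabilistic systems.** Brice et al. (2026a; 2026b) study reachability and safety for teams without shared randomness. Multiple-environment MDPs also ask for one strategy that succeeds under several probability laws (Raskin and Sankur 2014; Chatterjee et al. 2025). Induction on sets of environments appears there, as do statistical tests of the kind used in Example 2.

**Origins of the techniques.** Describing null sets by bets goes back to Ville (1939). Replacing a concurrent game by a deterministic game of numerical promises is the method of Martin (1998). Our nested orders of magnitude adapt the limit predecessor operators of de Alfaro and Henzinger (2000), although we use none of their results. Chatterjee, Jurdziński, and Henzinger (2003) reduce qualitative turn-based stochastic parity games to ordinary ones. The numbers $r_i$ are a form of the progress measures of Jurdziński (2000), and the restart argument in Lemma 2 is standard. What we add is the one-round test (2), and the proof that it accounts at once for several unobserved deviators and an almost-sure objective.
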